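# Minimax Limits of Large Correlation Matrix Estimation on an Erdős–Rényi Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network guided estimators of a large correlation matrix model its graph as a set of communities together with an Erdős–Rényi background. We ask how much the graph can help in estimating the background. Consider bounded data on a background with $p$ nodes and fixed edge probability, and any sample size between a fixed power of $\log p$ and $p^{1-\varepsilon}$. With high probability over the graph, the minimax squared error per variable is of order $\sqrt{\log p}$, up to a factor $(\log\log p)^{5/2}$. The lower bound holds for estimators that are given the true graph. The upper bound is attained by universal thresholding, which ignores the graph. The main step shows that the largest squared mass that weak correlations on the random graph can carry is $(\log p)^{1/2+o(1)}$ per variable; the previous bound was $O(\log p)$. If a community contains a fixed proper fraction of the nodes, the minimax error outside communities has exact order $\log p$.

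*Keywords*: entropy, large correlation matrix, minimax lower bound, random graph, thresholding.

## 1 Introduction

Let $\mathbf X_{n\times p}$ hold $n$ observations of $p$ variables with correlation matrix $R$. The graph $G$ of $R$ joins $i$ and $j$ when $R_{ij}\ne0$. If this graph is sparse, thresholding the sample correlations is consistent and often minimax optimal (Bickel and Levina, 2008; Cai and Zhou, 2012).

Chen et al. (2016) propose a different description of biomedical data, in which $G=G^1\cup G^0$ is a mixture of communities $G^1$ and an Erdős–Rényi background $G^0$. Their NICE procedure detects the communities and thresholds edges inside and outside them differently. The outside edges need not be rare: their estimated proportion in the proteomics example of that paper is $0.17$. The consistency theorems for NICE require every nonzero correlation to be much larger than $\sqrt{(\log p)/n}$.

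Positive semidefiniteness restricts the correlations that a random graph can carry. This is a practical obstacle to simulating such matrices (Fakhar et al., 2026). For fixed edge probability, Alon et al. (2020) show that their rank is at least of order $p/\log p$. Chen and Zhang (2026, Lemma 2.6) prove the stronger bound $\|R\|_F^2=O(p\log p)$. Its order is attained by disjoint cliques of perfectly correlated variables.

The latter bound implies that the weakest background edge has correlation $O(\sqrt{(\log p)/p})$. On such a background, the signal condition of NICE therefore forces $n/p\to\infty$. In high dimension, the relevant quantity is instead the squared mass of the correlations that are too weak to detect. The best bound we know of for this mass is the bound on the total, $O(\log p)$ per variable.

We make three contributions, all for fixed edge probability and with high probability over the graph.

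i) We show that entries below a fixed negative power of $\log p$ carry squared mass $O(\sqrt{\log p}\,(\log\log p)^{5/2})$ per variable. We also construct matrices in which entries of size at most $p^{-1/2+\varepsilon}$ carry mass of order $\sqrt{\log p}$.

ii) For bounded data, we deduce that the minimax squared error per variable stays at $(\log p)^{1/2+o(1)}$ while $n$ grows from a power of $\log p$ to $p^{1-\varepsilon}$. In this range, exact knowledge of the graph improves the worst-case error of universal thresholding by a factor of at most $O((\log\log p)^{5/2})$.

iii) We show that a community containing a fixed proper fraction of the nodes raises the minimax error outside communities to exact order $\log p$, for all $n\le p^{1-\varepsilon}$. Knowledge of the graph then gains at most a constant factor.

Section 2 defines the risks and outlines the method. Section 3 states the results, Section 4 constructs the least favourable examples, and Section 5 concludes. Proofs are in the Appendix.

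## 2 Methods

### 2.1 Oracle estimation and universal thresholding

Let $\mathcal C(G)$ be the set of correlation matrices that vanish on the non-edges of $G$. Pairs $e=(i,j)$ are ordered, so an edge counts twice. Let $\Lambda$ be the set of pairs of distinct nodes that do not lie in a common community. The loss of an estimate $\check R$ is
$$\mathcal L(\check R,R)=\frac1p\sum_{e\in\Lambda}(\check R_e-R_e)^2 .$$

For the class $\mathcal P(G)$ of data distributions in Condition 3.1, put
$$r_n(G)=\inf_{\check R}\ \sup_{\mathcal P(G)}\ \mathbb E\,\mathcal L(\check R,R).$$
Here the estimator may use $G$ and the communities. Thus $r_n(G)$ bounds from below the worst-case risk of NICE and of every other procedure that estimates the topology.

Universal thresholding estimates $R_e$ by $\widehat R_e\,I(|\widehat R_e|>T)$, where
$$\widehat R_{ij}=\frac1n\sum_{k=1}^nX_{ki}X_{kj},\qquad T=6M^2\sqrt{\frac{\log p}{n}},$$
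and $M$ bounds the data. Write $r_n^{U}(G)$ for its maximal risk over $\mathcal P(G)$. This risk is controlled by
$$\Phi(G,t)=\max_{R\in\mathcal C(G)}\ \frac1p\sum_{e\in\Lambda}\min(R_e^2,t^2).$$

### 2.2 Locating weak edges by short descriptions

We outline the upper bound on $\Phi$. A set of pairs with a short description is unlikely to lie in a random graph. Using this, we remove all weak edges that can be placed on a cheaply described list of moderate length. They have mass $O(\log\log p)$ per variable.

The remaining weak entries have almost no third moment. Otherwise a small sample of columns would predict the positions of many other edges and produce another cheap list.

Positive semidefiniteness then confines these entries to the eigenspace where a coarse approximation of $R$ has eigenvalues above a level $k\approx\sqrt{\log p}$. The exception has mass about $k$. That eigenspace has dimension at most $p/k$, so it can hold weak mass of only about $(\log p)/k$. The two terms balance at $\sqrt{\log p}$.

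## 3 Theoretical Results

Write $L=\log p$ and $\ell=\log\log p$. Fix $q\in(0,1)$, $\varepsilon\in(0,1/2)$ and $M\ge1$. Positive constants $c,C$ may depend on these and may change from line to line. We assume that $p$ is large. "With high probability" refers to the draw of $G$ as $p\to\infty$.

### 3.1 Conditions

**Condition 3.1.** The rows of $\mathbf X$ are independent with a common distribution in $\mathcal P(G)$. This class consists of the distributions whose coordinates have mean zero, variance one and modulus at most $M$, and whose correlation matrix has graph exactly $G$.

**Condition 3.2 (background).** There are no communities, and each pair of nodes is an edge independently with probability $q$.

**Condition 3.3 (mixture).** The communities are fixed disjoint complete subgraphs, one of which has between $\varepsilon p$ and $(1-\varepsilon)p$ nodes. Every other pair is an edge independently with probability $q$.

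The bounded data setting is that of Chen et al. (2016), and Condition 3.2 describes their subgraph $G^0$ on its own. We impose no minimum signal strength.

### 3.2 Compression and tail probability bounds

Call a set $\mathcal K$ *admissible* if it is a compact convex set of positive semidefinite $p\times p$ matrices with diagonal entries at most one. Put
$$\rho(\mathcal K)=p^{-1}\max_{Q\in\mathcal K}\log\det(I+Q).$$
Let $\mathcal K_S$ consist of all such matrices that vanish outside $S\times S$. Hadamard's inequality gives $\rho(\mathcal K_S)\le|S|/p$.

**Lemma 3.1.** *Let $\mathcal K$ be admissible and $Q\in\mathcal K$. For each $t$ in a finite set of powers of two, let $\Omega_t$ be a symmetric set of off-diagonal pairs. There are sets $\mathcal S_t\subset\Omega_t\times\{-,0,+\}$ with*
$$\sum_tt^2|\mathcal S_t|\le128\,p\,\rho(\mathcal K),$$
*and symmetric sets $K_t$, determined by $\mathcal K$, $\Omega_t$ and $(\mathcal S_u)_{u\ge t}$, such that*
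$$\{e\in\Omega_t:|Q_e|\ge t\}\subset K_t\subset\{e\in\Omega_t:|Q_e|>t/2\}.$$

**Lemma 3.2.** *Suppose Condition 3.2 or 3.3 holds. With high probability, every $R\in\mathcal C(G)$ and every node set $S$ satisfy*
$$\sum_{e\in\Lambda\cap(S\times S)}R_e^2\le C|S|L .$$

These two lemmas are variants of the argument and bound of Chen and Zhang (2026), which use the log-determinant potential of Christiano (2014). The main new step is the next lemma.

For a constant $A_0$, an *$m$-witness* is a matrix $R\in\mathcal C(G)$ together with a symmetric set $F$ of pairs such that $|R_e|\le L^{-A_0}$ on $F$ and
$$\max_i\sum_jR_{ij}^2\le L^5,\qquad m\le\frac1p\sum_{e\in F}R_e^2\le2m,\qquad\max_i\sum_{j:(i,j)\in F}R_{ij}^2\le100\,\ell m .$$

**Lemma 3.3.** *Suppose Condition 3.2 holds. There are an absolute constant $A_0\ge70$ and a constant $C_*$ such that, for every $m\ge C_*\sqrt L\,\ell^{3/2}$, an $m$-witness exists with probability at most $e^{-2pL}$.*

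### 3.3 Weak correlations and minimax risk

Put $A=A_0+1$.

**Theorem 1 (Mass of weak correlations).** *Suppose Condition 3.2 holds. With high probability, for all $p^{-1/2+\varepsilon}\le t\le L^{-A}$,*
$$c\sqrt L\le\Phi(G,t)\le C\sqrt L\,\ell^{5/2}.$$

In this range, no matrix in $\mathcal C(G)$ has more than $Cp\sqrt L\,\ell^{5/2}/t^2$ off-diagonal entries of modulus at least $t$. The bound of Chen and Zhang gives $CpL/t^2$.

**Theorem 2 (Minimax risk on the background).** *Suppose Conditions 3.1 and 3.2 hold. With high probability, for all $L^{2A+2}\le n\le p^{1-\varepsilon}$,*
$$c\sqrt L\le r_n(G)\le r_n^U(G)\le C\sqrt L\,\ell^{5/2}.$$

**Theorem 3 (Minimax risk with a large community).** *Suppose Conditions 3.1 and 3.3 hold. With high probability, for all $1\le n\le p^{1-\varepsilon}$,*
$$cL\le r_n(G)\le r_n^U(G)\le CL .$$

Both lower bounds hold already for $\pm1$-valued data.

## 4 Examples

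Both examples use the small cliques that occur in the background by chance. By Chernoff's inequality and a union bound, with high probability every set of at least $\sqrt p$ nodes has edge density at least $q/2$. Passing repeatedly to the neighbourhood of a node of largest degree finds a clique of size $\lfloor c_0L\rfloor$ in every set of linear size. Hence, for any $b\le c_0L$, greedy removal covers at least half of a set of linear size by disjoint $b$-cliques. This procedure inspects only edges inside the set.

In each example we choose blocks of nodes on two sides. Two blocks on opposite sides form a *link* if all pairs between them are edges. Let $\mathcal H$ be the set of links. For signs $\omega\in\{\pm1\}^{\mathcal H}$, we attach a standard Gaussian variable to each block, with covariance $\gamma\omega_f$ across each link $f$.

### 4.1 The background alone

Split the nodes into two halves and put $b=\lfloor\{\varepsilon L/(4\log(1/q))\}^{1/2}\rfloor$. In each half, take $N=\lfloor p/(5b)\rfloor$ disjoint $b$-cliques as blocks. Given the blocks, links occur independently with probability $q^{b^2}\ge p^{-\varepsilon/4}$. With high probability every block lies in between $d/2$ and $2d$ links, where $d=Nq^{b^2}\ge p^{1-\varepsilon/2}$.

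Let $A_\omega$ be the signed adjacency matrix of the links. An $N'\times N'$ symmetric matrix with entries $\pm b_{ij}$ and independent uniform signs has expected operator norm at most
$$C\Big\{\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log N'}\Big\}$$
(Bandeira and van Handel, 2016). So for $\gamma=c/\sqrt d$, at least half of all $\omega$ satisfy $I+\gamma A_\omega\succeq0$. Call these $\omega$ *feasible*, and take $g\sim N(0,I+\gamma A_\omega)$.

### 4.2 A large community

On one side, the blocks are the single nodes of the large community. Outside it, take $N=\lfloor\varepsilon p/(2b)\rfloor$ disjoint cliques of size $b=\lfloor c_1L\rfloor$, where $c_1\le c_0$ is so small that $q^b\ge p^{-\varepsilon/4}$. With high probability each community node $j$ lies in $d_j\in[d/2,2d]$ links, where $d=Nq^b\ge p^{1-\varepsilon/2}$.

Put $\gamma=(2d)^{-1/2}$. Give the cliques $\beta$ independent standard Gaussian variables $g_\beta$, and set
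$$g_j=\gamma\sum_{\beta\text{ linked to }j}\omega_{j\beta}\,g_\beta+(1-\gamma^2d_j)^{1/2}g_j',$$
with further independent standard Gaussian variables $g'_j$. Every $\omega$ is feasible here, because all correlations created among the $g_j$ fall inside the community.

### 4.3 Bounded data

In either example, make each unused node a block with its own independent Gaussian variable. For node $i$ in block $\beta$, put $X_i=\sigma_i\operatorname{sign}(g_\beta)$, where the $\sigma_i$ are independent signs with mean $1/2$.

By the arcsine formula, the correlation matrix $R^\omega$ belongs to $\mathcal C(G)$. Its entries across a link $f$ equal $\omega_fs$, where $s=\arcsin(\gamma)/(2\pi)\asymp d^{-1/2}$.

Let $w$ be the number of edges in a link. In Section 4.1, $w=b^2$ and $|\mathcal H|\asymp pd/b$. In Section 4.2, $w=b$ and $|\mathcal H|\asymp pd$. In both cases
$$\frac{w|\mathcal H|s^2}{p}\asymp b,\qquad s\le p^{-1/2+\varepsilon},\qquad\frac{|\mathcal H|}{p^{2-\varepsilon}}\to\infty.\tag{1}$$
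Here $b\asymp\sqrt L$ in the first example and $b\asymp L$ in the second.

## 5 Discussion and Conclusion

Under the conditions of Theorems 2 and 3, better detection of the topology does little for the worst-case squared error outside communities. This error diverges even when the graph is known, and universal thresholding is nearly optimal. The results do not rule out gains inside communities, which is where NICE relaxes its threshold.

The two rates have a simple origin in the examples. A clique of size $b$ multiplies the mass of a weak correlation pattern by $b$. In the background, both ends of a link are cliques, so a link has probability $q^{b^2}$. A large community absorbs the induced correlations at one end, and the probability becomes $q^b$.

We have not removed the factor $(\log\log p)^{5/2}$ from Theorems 1 and 2, and we have not optimized the exponent $A$. Vanishing edge probabilities and communities of intermediate size are also left open.

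## A Appendix

### A.1 Proof of Lemma 3.1

We maintain a compact convex subset of $\mathcal K$ that contains $Q$, starting from $\mathcal K$. Let $Q^*$ be the unique maximizer of $\log\det(I+\cdot)$ on the current set. Process the levels $t$ in decreasing order. At level $t$, repeat the following while some $e\in\Omega_t$ qualifies.

* If $|Q_e|\ge t$ and $|Q_e^*|<3t/4$, impose $Y_e\ge t$ or $Y_e\le-t$ on the members $Y$ of the set, according to the sign of $Q_e$.
* If $|Q_e|\le t/2$ and $|Q^*_e|\ge3t/4$, impose $|Y_e|\le t/2$.

Record each constraint in $\mathcal S_t$. After a constraint is imposed, the maximizer moves by a matrix $\Delta$ with $|\Delta_e|\ge t/4$.

Put $\Sigma_x=I+Q^*+x\Delta$ and $f(x)=\log\det\Sigma_x$. Optimality of $Q^*$ gives $f'(0)\le0$. The diagonal of $\Sigma_x$ is at most $2$ for $x\in[0,1]$, so
$$f''(x)=-\|\Sigma_x^{-1/2}\Delta\Sigma_x^{-1/2}\|_F^2\le-\Delta_e^2/4 .$$
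Thus the maximum drops by at least $t^2/128$. It starts at $p\rho(\mathcal K)$ and stays nonnegative, which proves termination and the bound on the $\mathcal S_t$. At the end of level $t$, take $K_t=\{e\in\Omega_t:|Q^*_e|\ge3t/4\}$. ∎

### A.2 Proof of Lemma 3.2

Apply Lemma 3.1 to the restriction of $R$ to $S\times S$, with $\mathcal K=\mathcal K_S$, $\Omega_t=\Lambda$ and $1/(2p)\le t\le1$. Then $K_t$ consists of edges. It is specified by $t$, $S$ and $N_t=\sum_{u\ge t}|\mathcal S_u|$ constraints.

There are at most $p^{4k}$ specifications with $|S|+N_t=k\ge1$. A fixed symmetric subset of $\Lambda$ of size at least $10kL/\log(1/q)$ consists of edges with probability at most $p^{-5k}$. So with high probability $|K_t|\le CL(|S|+N_t)$ for all $R$, $S$ and $t$. The sum in the lemma is at most $1+4\sum_tt^2|K_t|\le C|S|L$. ∎

### A.3 Proof of Lemma 3.3

Suppose that $m\ge\sqrt L$ and that an $m$-witness exists with probability greater than $e^{-2pL}$. In particular $m\le L^5$. We prove that $m\le C\sqrt L\,\ell^{3/2}$.

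Choose a witness $(R,F)$ for each graph that has one, and condition $G$ on having one. Throughout this proof, *random* means a function of $G$ under this conditional law. Write
$$\tau(Y)=\frac{\mathbb E\operatorname{tr}Y}{p},\qquad\langle Y,Y'\rangle=\tau(Y^{\top}Y'),\qquad\|Y\|_2^2=\langle Y,Y\rangle,\qquad\nu(\Omega)=\frac{\mathbb E|\Omega|}{p}.$$
Let $h$ denote Shannon entropy divided by $p$, and let $\|Y\|$ denote the operator norm.

Let $[Y]_\lambda$ be $Y$ with its singular values clipped at $\lambda$. This is the Frobenius projection onto the ball $\{\|\cdot\|\le\lambda\}$, so it is $1$-Lipschitz. We abbreviate $[Y]=[Y]_{L^4}$.

Let $a\ge1$ be a large absolute constant, and let $\kappa$ be the power of two in $[L^{-a},2L^{-a})$. Put $\zeta=\kappa^7$ and $A_0=70a$, so that $|R_e|\le\zeta^{10}$ on $F$. We write $x\lessapprox y$, or $x=O^*(y)$, if $|x|\le L^{c'}y$ for large $p$, with an absolute exponent $c'$ *that does not depend on $a$*. We choose $a$ so large that every $O^*(\kappa)$ term below is at most one.

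We use two entropy bounds. First, a random symmetric set $K$ of edges takes each value $K_0$ with probability at most $q^{|K_0|/2}e^{2pL}$. Hence
$$\tfrac12\log(1/q)\,\nu(K)\le h(K)+2L.\tag{2}$$
Second, let $\mathcal S\subset\mathcal A$ be random sets and $0<\gamma\le1/2$. Gibbs' inequality, applied against independent inclusion with probability $\gamma$, gives
$$h(\mathcal S\mid\mathcal A)\le\nu(\mathcal S)\log(1/\gamma)+2\gamma\,\nu(\mathcal A).\tag{3}$$
In particular, a random subset of a fixed set of size $p^{O(1)}$ has
$$h(\mathcal S)\le CL\{\nu(\mathcal S)+1/p\}.\tag{4}$$
The same bound holds for a matrix with support $\mathcal S$ whose entries lie in a fixed set of $p^{O(1)}$ values.

**Step 1: removing edges that can be listed.** Let $\mathcal D$ be the set of powers of two in $[1/(2p),\zeta^9]$. For $t\in\mathcal D$, put $\Gamma_t=\{e:t\le|R_e|<2t\}$, so that $\nu(\Gamma_t)\le L^5/t^2$. We find symmetric sets $\Gamma'_t\subset\Gamma_t$ such that
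$$\nu(\Omega\cap\Gamma_t')\le Ch(\Omega)+2\zeta^8\nu(\Omega)\quad\text{for every random set }\Omega,\tag{5}$$
$$\sum_tt^2\nu(\Gamma_t\setminus\Gamma'_t)\le C\ell.\tag{6}$$

Put $\beta=\log(1/q)$. Among the finitely many random symmetric sets of off-diagonal pairs, let $\Omega_t$ maximize
$$\nu(\Omega\cap\Gamma_t)-(4/\beta)h(\Omega)-\zeta^8\nu(\Omega).$$
Set $\Gamma'_t=\Gamma_t\setminus\Omega_t$. Comparing $\Omega_t$ with its union with the symmetrized off-diagonal part of $\Omega$ proves (5).

Let $\alpha_t=\nu(\Omega_t\cap\Gamma_t)$. Comparison with the empty set gives $h(\Omega_t)\le\beta\alpha_t/4$ and $\nu(\Omega_t)\le\alpha_t\zeta^{-8}$. Apply Lemma 3.1 to $R\in\mathcal K_{\{1,\dots,p\}}$ with these $\Omega_t$. The set $K_t$ consists of edges and contains $\Omega_t\cap\Gamma_t$. By (2), and (3) with $\gamma=\zeta^{12}$,
$$\frac\beta2\alpha_t\le2L+\sum_{u\ge t}\Big\{\Big(\frac\beta4+6\zeta^4\Big)\alpha_u+C\ell\,\nu(\mathcal S_u)\Big\}.$$
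Multiply by $t^2$ and sum, using $\sum_{t\le u}t^2\le\frac43u^2$ and $\sum_uu^2\nu(\mathcal S_u)\le128$. Since $\beta/3<\beta/2$, the terms in $\alpha_u$ are absorbed on the left. This proves (6).

Round the entries of $R$ toward zero to multiples of $2^{-\lceil2\log_2p\rceil}$. Let $W_t$, $Z_t$ and $R^{\rm big}$ be the restrictions of the rounded matrix to $\Gamma'_t$, to $\Gamma'_t\cap F$ and to $\{|R_e|\ge2\zeta^9\}$, respectively. Put $W=\sum_tW_t$ and $Z=\sum_tZ_t$. Note that $Z_t=0$ for $t>\zeta^{10}$. By (6),
$$R=R^{\rm big}+W+N,\qquad\|N\|_2^2\le C\ell .$$
On $F$ we have $R=Z+N$. Therefore
$$m/2\le\|Z\|_2^2\le2m,\qquad\langle Z,R\rangle\ge\|Z\|_2^2\ge m/2.\tag{7}$$

**Step 2: pairing with a positive semidefinite matrix.** Let $\mathcal K$ be a random admissible set and let $Q\in\mathcal K$ be random. Suppose $h(\mathcal K)\lessapprox\zeta^{-2}$ and $\|Q\|_2\lessapprox\zeta^{-2}$. If $|Y_e|\le L^3|W_e|$ for all $e$, we claim that
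$$|\langle Y,Q\rangle|\le C\|Y\|_2\{\ell L\,\mathbb E\rho(\mathcal K)\}^{1/2}+O^*(\zeta^2).\tag{8}$$

Entries with $|Q_e|\le\zeta^6|W_e|$ or $|W_e|\le\zeta^6|Q_e|$ contribute at most $L^3\zeta^6(\|W\|_2^2+\|Q\|_2^2)\lessapprox\zeta^2$.

Every other entry lies in some $\Gamma_t'$ and has $u\le|Q_e|<2u$, for a power of two $u$ with $\zeta^6/2\le u/t\le2\zeta^{-6}$. Each such $u$ is at most $2\zeta^3$ and corresponds to $O(\ell)$ levels $t$. Apply Lemma 3.1 to $Q$ at these levels $u$, with all off-diagonal pairs as candidates. By (4),
$$\sum_uu^2h(K_u)\le CL\,\mathbb E\rho(\mathcal K)+O^*(\zeta^4).$$
Since $|Q_e|>u/2$ on $K_u$, we also have $\sum_uu^2\nu(K_u)\le C\|Q\|_2^2\lessapprox\zeta^{-4}$. By (5), the squared $\|\cdot\|_2$-norm of $Q$ on these entries is at most
$$C\ell\sum_uu^2\{h(K_u)+\zeta^8\nu(K_u)\}\le C\ell L\,\mathbb E\rho(\mathcal K)+O^*(\zeta^4).$$
The Cauchy–Schwarz inequality gives (8).

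**Step 3: operator norms.** Let $Y$ be symmetric, with $|Y_e|\le|W_e|$ and with every row of squared length at most $m_1\le L^6$. We claim that, for a suitable constant $C_1$,
$$\|Y-[Y]_\lambda\|_2\lessapprox\zeta\qquad\text{whenever }\lambda\ge C_1\sqrt{\ell Lm_1}.\tag{9}$$

Let $Y_+$ be the positive part of $Y-\lambda I$. Put $d_i=(Y_+)_{ii}+\zeta^2$ and $\bar d=\tau(Y_+)+\zeta^2$. Since $(Y_+)_{ii}\le\{(Y^2)_{ii}\}^{1/2}\le L^{5/2}$, we have $d_i\le L^3$.

For powers of two $r\in[\zeta^2,L^3]$, let $S_r=\{i:d_i\ge r\}$ and
$$Q^{(r)}_{ij}=\frac{(Y_+)_{ij}}{\sqrt{d_id_j}}\,I(i,j\in S_r),\qquad Y^{(r)}_{ij}=Y_{ij}\sqrt{d_id_j}\;I\{r\le\min(d_i,d_j)<2r\}.$$
Then $Q^{(r)}\in\mathcal K_{S_r}$, $h(S_r)\le1$ and $\|Q^{(r)}\|_2\lessapprox\zeta^{-2}$. Moreover,
$$\sum_r\frac{\|Y^{(r)}\|_2^2}{r}\le\frac2p\,\mathbb E\sum_{i,j}Y_{ij}^2(d_i+d_j)\le4m_1\bar d,\qquad\sum_rr\,\nu(S_r)\le2\bar d .$$
Applying (8) and then Cauchy–Schwarz in $r$ gives
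$$\|Y_+\|_2^2+\lambda\tau(Y_+)=\langle Y,Y_+\rangle=\sum_r\langle Y^{(r)},Q^{(r)}\rangle\le C_1\sqrt{\ell Lm_1}\,\tau(Y_+)+O^*(\zeta^2).$$
Hence $\|Y_+\|_2\lessapprox\zeta$. The same argument applies to $-Y$, which proves (9).

In particular, $[W_t]$ and $[Z_t]$ are within $O^*(\zeta)$ of $W_t$ and $Z_t$ in $\|\cdot\|_2$. From now on put $\lambda=10C_1\ell\sqrt{Lm}\le L^4$ and $\bar Z=[Z]_\lambda$. The row bound on $F$ gives
$$\|\bar Z-Z\|_2\lessapprox\zeta,\qquad\|\bar Z^2\|_2\le\lambda\|Z\|_2\le C\ell\sqrt L\,m.\tag{10}$$

**Step 4: a coarse approximation.** Let $\tilde R=[R]_{L^{14}}$. Then $0\preceq\tilde R\preceq R$ and $\tau(R-\tilde R)\le L^{-9}$.

We use an energy increment, as in weak regularity (Frieze and Kannan, 1999). Choose a random variable $\xi$ that maximizes
$$\|\mathbb E(\tilde R\mid\xi)\|_2^2-\zeta^2h(\xi).$$
Then $h(\xi)\lessapprox\zeta^{-2}$. Put $B=\mathbb E(\tilde R\mid\xi)$ and $D=\tilde R-B$. For every random matrix $Y$, comparison of $\xi$ with $(\xi,Y)$ gives $\|\mathbb E(D\mid\xi,Y)\|_2^2\le\zeta^2h(Y\mid\xi)$. Therefore
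$$|\langle D,Y\rangle|\le\zeta\|Y\|_2\,h(Y\mid\xi)^{1/2}.\tag{11}$$

A similar bound holds for $Q\in\{W_t,Z_t\}$. By (5) and Markov's inequality,
$$\nu(\Gamma'_t\cap\{|Y_e|>u\})\le\min\Big\{Ch(Y),\frac{\|Y\|_2^2}{u^2}\Big\}+\min\Big\{\nu(\Gamma_t),\frac{2\zeta^8\|Y\|_2^2}{u^2}\Big\}.$$
Integrate over $u>0$, using $\int_0^\infty\min(x,y/u^2)\,du=2\sqrt{xy}$. Since $|Q_e|\le2t$, $h(Y)\le h(Y\mid\xi)+h(\xi)$ and $t\le\zeta^9$, we obtain
$$|\langle Q,Y\rangle|\le\|Y\|_2\{Ct\,h(Y\mid\xi)^{1/2}+O^*(\zeta^4)\}.\tag{12}$$

Let $k=\ell\sqrt L$. Let $\Pi$ be the spectral projection of $B$ onto eigenvalues above $k$, and put $P=I-\Pi$. Both are determined by $\xi$, and $\operatorname{rank}\Pi\le p/k$.

Call a random matrix *$\eta$-flat* if it equals $Y'+Y''$, where $\max_e|Y'_e|\lessapprox\eta$ always and $\|Y''\|_2\lessapprox\zeta$. Flatness is preserved by conditional expectations, by sums of $O(L)$ terms, and by perturbations of size $O^*(\zeta)$ in $\|\cdot\|_2$. We claim that, for $U,V\in\{I,P,\Pi\}$,
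$$UDV\text{ is }\zeta\text{-flat},\qquad UW_tV\text{ and }UZ_tV\text{ are }t\text{-flat},\tag{13}$$
$$\mathbb P\{\max_e|(\Pi D\Pi)_e|>1\}\lessapprox\zeta^2.\tag{14}$$

Write (11) and (12) as $|\langle Q,Y\rangle|\le\|Y\|_2\{\eta\,h(Y\mid\xi)^{1/2}+\eta'\}$, where $Q\in\{D,W_t,Z_t\}$. Form a matrix $S$ from $UQV$ by deleting entries of modulus at most $L\eta$ and rounding the others toward zero to signed powers of two. Its support has $\nu$-size at most $4\|S\|_2^2/(L\eta)^2$. Taking $Y=USV$ and using (4) gives
$$\|S\|_2^2\le\langle UQV,S\rangle\le\|S\|_2\big\{CL^{-1/2}\|S\|_2+C\eta\sqrt{L/p}+\eta'\big\}.$$
Thus $\|S\|_2\le C(\eta\sqrt{L/p}+\eta')$, which proves (13). For $Q=D$ we have $\eta=\zeta$ and $\eta'=0$, so $\mathbb E\sum_eS_e^2\le CL\zeta^2$. This proves (14).

**Step 5: products cannot predict the remaining edges.** Let $t,v\in\mathcal D$ with $v\ge\kappa t$. Let $V=V_0[Z_v]$, where $V_0\in\{I,P\}$. Suppose that either

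(i) $U=P[Z_x]$ for some $x\ge v$; or

(ii) $U$ is $\zeta$-flat, $\|U\|\lessapprox1$ always, and $h(U)\lessapprox\kappa^2/t^2$.

We claim that $Y=UV^\top$ satisfies
$$\frac1p\,\mathbb E\sum_e|(W_t)_e|\,|Y_e|\lessapprox\kappa.\tag{15}$$

Let $\Omega=\{e\in\Gamma'_t:|Y_e|\ge\kappa t\}$. The left side of (15) is at most $2\kappa t^2\nu(\Gamma_t)+2t\,\nu(\Omega)^{1/2}\|Y\|_2$, and $\|Y\|_2\lessapprox1$. So it suffices to show that $t^2\nu(\Omega)\lessapprox\kappa^2$. We do this by column sampling, a standard way to approximate matrix products (Drineas et al., 2006). The sampling rate is
$$\theta=\min(1,\kappa^2v^2/t^2)\ge\kappa^4.$$

*Entries with a large summand.* If $\theta=1$, put $\Omega^0=\emptyset$. Otherwise $v<t/\kappa$, and we let $\Omega^0$ contain the pairs $(i,j)$ with $|U_{il}V_{jl}|>\theta\kappa t$ for some $l$.

By (13), $U$ is $\zeta$-flat and $V$ is $v$-flat. So, apart from exceptional entries of total $\|\cdot\|_2$-norm $O^*(\zeta)$, their entries are $O^*(\zeta)$ and $O^*(v)$ respectively. A product of two non-exceptional entries is $O^*(\kappa^6t)$, and hence at most $\kappa^5t\le\theta\kappa t$. Every large summand therefore involves an exceptional entry.

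The columns of $U$ and $V$ have length $O^*(1)$. Summing $U_{il}^2V_{jl}^2$ over the triples with an exceptional entry gives
$$t^2\nu(\Omega^0)\lessapprox\zeta^2/(\theta\kappa)^2\le\kappa^4 .$$

*The other entries.* Let $J$ be diagonal with independent Bernoulli$(\theta)$ entries, independent of $G$. Put $Y^J=\theta^{-1}UJV^\top$. Fix $G$ and $e\in\Omega\setminus\Omega^0$. We show that
$$\mathbb P_J(|Y^J_e|\ge\kappa t/2)\ge c.\tag{16}$$
This is immediate if $\theta=1$. Otherwise $Y_e^J$ is a sum of independent terms and has mean $Y_e$. Each centred term has modulus at most $\kappa t\le|Y_e|$. If $\sigma^2$ is the variance of the sum, then
$$\mathbb E_J(Y^J_e)^4\le8(Y_e^4+3\sigma^4+Y_e^2\sigma^2)\le24\{\mathbb E_J(Y_e^J)^2\}^2 .$$
The Paley–Zygmund inequality gives (16).

We next approximate $Y^J$ using only the sampled columns. Put
$$\tilde Y^J=\theta^{-1}\tilde U\,[Z_vJ]^\top V_0,$$
where $\tilde U=P[Z_xJ]$ in case (i) and $\tilde U=UJ$ in case (ii). Clipping fixes $[Z_v]J$, so $\|[Z_vJ]-[Z_v]J\|_2\le\|Z_v-[Z_v]\|_2\lessapprox\zeta$. The same holds for $Z_x$. Hence, for every fixed $J$,
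$$\|\tilde Y^J-Y^J\|_2\lessapprox\zeta/\theta,\qquad\|\tilde Y^J\|_2\lessapprox1/\theta .$$

For fixed $J$, the matrix $\tilde Y^J$ is determined by $\xi$, $Z_vJ$, and either $Z_xJ$ or $U$. By (4),
$$\mathbb E_J\,h(\tilde Y^J)\lessapprox\zeta^{-2}+\theta/v^2+\kappa^2/t^2\lessapprox\kappa^2/t^2 .$$

On the event in (16), either $|\tilde Y^J_e|\ge\kappa t/4$ or $|\tilde Y_e^J-Y_e^J|\ge\kappa t/4$. For each fixed $J$, count the entries of the first kind by (5) and those of the second kind by Markov's inequality. Averaging over $J$ gives
$$t^2\nu(\Omega\setminus\Omega^0)\lessapprox\kappa^2+\frac{\zeta^8+\zeta^2}{(\theta\kappa)^2}\lessapprox\kappa^2 .$$
This proves (15).

**Step 6: the third moment.** We claim that
$$\langle P\bar Z^2P,\tilde R\rangle\le C\ell^{3/2}\sqrt L\,m.\tag{17}$$

Put $\bar W=\sum_t[W_t]$ and $\xi'=(\xi,R^{\rm big})$. By (4), $h(\xi')\lessapprox\zeta^{-18}$. The symmetric matrix
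$$U_0=\mathbb E\{P(D-\bar W)P\mid\xi'\}$$
is $\zeta$-flat and has operator norm $O^*(1)$.

Fix levels $y\le x\le\zeta^{10}$ and write
$$U_0+P\bar WP=U+\sum_{t\le y/\kappa}P[W_t]P,\qquad U=U_0+\sum_{t>y/\kappa}P[W_t]P .$$
For $t\le y/\kappa$, case (i) of Step 5, with $v=y$ and $V_0=P$, gives
$$\langle[Z_x][Z_y],P[W_t]P\rangle=\langle P[Z_x][Z_y]P,W_t\rangle+O^*(\zeta)=O^*(\kappa).$$
The matrix $U$ is symmetric and $\zeta$-flat, with $\|U\|\lessapprox1$ and $h(U)\lessapprox\zeta^{-18}+\kappa^2/y^2\lessapprox\kappa^2/y^2$. Case (ii) of Step 5, with $t=y$, $v=x$ and $V_0=I$, gives
$$\langle[Z_x][Z_y],U\rangle=\langle Z_y,U[Z_x]\rangle+O^*(\zeta)=O^*(\kappa).$$

The pairing of $[Z_x][Z_y]$ with a symmetric matrix is unchanged when $x$ and $y$ are exchanged. Summing over the $O(L^2)$ pairs of levels and using (10), we get
$$\langle\bar Z^2,U_0+P\bar WP\rangle=O^*(\kappa).$$

Both $P$ and $R^{\rm big}-B$ are determined by $\xi'$. Therefore
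$$PDP-U_0-P\bar WP=P\{N'-\mathbb E(N'\mid\xi')\}P,\qquad N'=N+(W-\bar W)-(R-\tilde R).$$
Pair this identity with $\bar Z^2$. The first two terms of $N'$ contribute at most $C\sqrt\ell\,\|\bar Z^2\|_2$. The last contributes at most $2\lambda^2\tau(R-\tilde R)\le1$.

By (10), it follows that $\langle P\bar Z^2P,D\rangle\le C\ell^{3/2}\sqrt L\,m$. Finally, $PBP\preceq kI$ gives $\langle P\bar Z^2P,B\rangle\le2km$. This proves (17).

**Step 7: conclusion.** By (7), (10) and $\lambda\tau(R-\tilde R)\le L^{-5}$, we have $\langle\bar Z,\tilde R\rangle\ge m/3$. Decompose
$$\bar Z=P\bar Z+\Pi\bar ZP+\Pi\bar Z\Pi .$$

For $V\in\{I,\Pi\}$, positive semidefiniteness of $\tilde R$ and (17) give
$$|\langle P\bar ZV,\tilde R\rangle|\le\|\tilde R^{1/2}P\bar Z\|_2\,\|V\tilde R^{1/2}\|_2\le(C\ell^{3/2}\sqrt L\,m)^{1/2}.$$
This bounds the first two terms, the second after transposition.

For the third term, let $\mathcal K$ contain the positive semidefinite matrices with diagonal at most one and range inside that of $\Pi$. It is admissible and determined by $\xi$. Its members have rank at most $p/k$ and trace at most $p$, so $\rho(\mathcal K)\le\log(1+k)/k$.

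Let $Q=0$ on the event in (14), and $Q=\Pi\tilde R\Pi/2$ otherwise. Since $\Pi B\Pi\preceq B$ has diagonal at most one, $Q\in\mathcal K$. By (10), (14) and (8),
$$\langle\Pi\bar Z\Pi,\tilde R\rangle=2\langle Z,Q\rangle+O^*(\zeta)\le C\Big\{\frac{m\ell L\log(1+k)}k\Big\}^{1/2}+1\le C(\ell\sqrt L\,m)^{1/2}.$$

Altogether $m\le C(\ell^{3/2}\sqrt L\,m)^{1/2}$, and so $m\le C\ell^{3/2}\sqrt L$. Taking $C_*$ larger than this constant proves the lemma. ∎

### A.4 Proof of Theorem 1

The lower bound follows from (1) for the example of Section 4.1.

For the upper bound, apply Lemma 3.3 to every induced subgraph on $p'\ge p/L^5$ nodes and every integer $m\in[C_*\sqrt L\,\ell^{3/2},L^5]$. The total failure probability is at most $L^5\sum_{p'}p^{p'}e^{-2p'\log p'}=o(1)$. Assume that none of these witnesses exists and that Lemma 3.2 holds. Fix $R\in\mathcal C(G)$.

*Removing heavy rows.* Let $S=\{i:\sum_jR_{ij}^2>L^4\}$, so that $|S|\le Cp/L^3$. Write $R_{ij}=v_i^\top v_j$. Then
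$$\sum_{i\in S}\sum_jR_{ij}^2=\operatorname{tr}\Big(\sum_{i\in S}v_iv_i^\top\sum_jv_jv_j^\top\Big)\le\|R_{S\times S}\|_F\|R\|_F\le CL\sqrt{|S|p}=o(p).$$
Put $w_{ij}=R_{ij}^2\,I(|R_{ij}|\le L^{-A_0},\ i,j\notin S)$ and $\mu=p^{-1}\sum_{i,j}w_{ij}$. At most $CpL^{1+2A_0}$ entries exceed $L^{-A_0}$ in modulus. Hence, for $t\le L^{-A}$,
$$p^{-1}\sum_{e\in\Lambda}\min(R_e^2,t^2)\le\mu+o(1).$$
We may assume $\mu\ge\sqrt L$. It now suffices to find an $m$-witness on at least $p/L^5$ nodes with an integer $m\ge c\mu/\ell$.

*Selecting two degree classes.* Let $d_i=\sum_jw_{ij}\le L^4$. Discard the nodes with $d_i<\mu/4$, which loses total weight at most $\mu p/2$. Divide the remaining nodes into $k\le6\ell$ classes $V_r=\{i:r\le d_i<2r\}$, where $r=2^j\mu/4$ and $j\ge0$.

Write $w(V_r,V_s)$ for the weight of $V_r\times V_s$. These weights sum to at least $\mu p/2$, while $\sum_{r,s}(r|V_r|+s|V_s|+\mu p/k)\le3k\mu p$. So some pair with $|V_s|\le|V_r|$ satisfies
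$$w(V_r,V_s)\ge\frac{r|V_r|+s|V_s|+\mu p/k}{6k}.$$
Put $\beta=w(V_r,V_s)/|V_r|$. Then $r\le6k\beta$ and $s|V_s|/|V_r|\le6k\beta$. In particular $\beta\ge\mu/(24k)$. Also $w(V_r,V_s)\le L^4|V_s|$, which gives $|V_s|\ge p/L^5$.

*Balancing the classes.* If $r=s$, keep $V_r$ and let $F$ be its pairs of positive weight.

Otherwise, choose $V'\subset V_r$ uniformly at random with $|V'|=|V_s|$. All weights are at most $L^{-2A_0}$. By Bernstein's inequality for sampling without replacement, some choice makes the weight from each node of $V_s$ to $V'$ differ from its mean by at most one. Keep $V'\cup V_s$, and let $F$ be the pairs of positive weight between $V'$ and $V_s$.

In either case, the average weighted degree in $F$ is at least $\beta-1$, and the largest is at most $12k\beta+1\le72\ell\beta+1$. Let $m$ be the integer part of the average. The principal submatrix on the retained nodes, together with $F$, is an $m$-witness with $c\mu/\ell\le m\le L^4$. Hence $\mu\le C\sqrt L\,\ell^{5/2}$. ∎

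### A.5 Proof of Theorems 2 and 3

*Upper bounds.* By Hoeffding's inequality, $\max_{e\in\Lambda}|\widehat R_e-R_e|\le T/2$ except with probability at most $p^{-5/2}$. On this event, an entry with $|R_e|\le T/2$ is estimated by zero, and every other entry has error at most $3T/2$. The loss never exceeds $(1+M^2)^2p$. Hence
$$r_n^U(G)\le9\,\Phi(G,T)+o(1).$$
If $n\ge L^{2A+2}$, then $T\le L^{-A}$, and Theorem 1 gives the upper bound in Theorem 2. Lemma 3.2 gives the upper bound in Theorem 3.

*Lower bounds.* Use the example of Section 4.1 or Section 4.2, respectively. We first make its graph exactly $G$. Consider the distribution that picks a uniformly random edge $ij$, sets $X_i=X_j$ equal to a uniform sign, and gives all other coordinates independent uniform signs. Mix this into the example with weight $\pi\le s/4$.

For all but finitely many $\pi$, every edge then has nonzero correlation. The resulting distribution lies in $\mathcal P(G)$, and $\omega_fR_e\ge s/2$ for every pair $e$ in a link $f$.

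Fix a nonrandomized estimator. Let $\check\omega_f$ be the sign of the sum of its entries over the $2w$ pairs in link $f$, with ties counted as positive. If $\check\omega_f\ne\omega_f$, Cauchy–Schwarz shows that the squared error on this link is at least $ws^2/2$.

The data take at most $2^{np}$ values, and so does $\check\omega$. By Hoeffding's inequality, each value is within Hamming distance $|\mathcal H|/4$ of at most a fraction $e^{-|\mathcal H|/8}$ of all sign vectors. By (1), $2^{np}e^{-|\mathcal H|/8}<1/2$ for every $n\le p^{1-\varepsilon}$.

At least half of all sign vectors are feasible. So some feasible $\omega$ differs from every possible $\check\omega$ on at least a quarter of the links. For the corresponding distribution, every sample gives
$$\mathcal L(\check R,R)\ge\frac{w|\mathcal H|s^2}{8p}\ge cb .$$
Randomization cannot lower the risk, because the loss is convex. Since $b\asymp\sqrt L$ in Section 4.1 and $b\asymp L$ in Section 4.2, both lower bounds follow. ∎

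## References

Alon, N., Balla, I., Gishboliner, L., Mond, A. and Mousset, F. (2020). The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics* 235. arXiv:1809.01873.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36, 2577–2604.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40, 2389–2420.

Chen, S., Kang, J., Xing, Y., Zhao, Y. and Milton, D. (2016). Network induced large correlation matrix estimation. arXiv:1601.00009.

Chen, Z. and Zhang, X.-D. (2026). The order of the inertia bound for random graphs. arXiv:2611.27000.

Christiano, P. (2014). Online local learning via semidefinite programming. *Proceedings of STOC 2014*. arXiv:1403.5287.

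Drineas, P., Kannan, R. and Mahoney, M. W. (2006). Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing* 36, 132–157.

Fakhar, A., Polisano, K., Gannaz, I. and Achard, S. (2026). Graph-based correlation matrix generation: A convex optimization approach. arXiv:2607.22436.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19, 175–220.
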